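# Sharp parameter thresholds for the three-term extended RMIL projection algorithm with relaxation factor in [1, 2)

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-term extended RMIL projection algorithm of Li, Wang, Xia and Ma solves continuous monotone equations with convex constraints when its direction parameters satisfy $\mu_1,\mu_2>1$. We study how far this condition can be weakened, using an index $\Phi_*(\mu_1,\mu_2)$ defined through a scalar fixed-point equation. Let the relaxation factor lie in $[1,2)$. For $\mu_1\ge\mu_2$, the algorithm converges on every solvable continuous monotone problem if and only if $\Phi_*\le1$. For $\mu_1<\mu_2$, the condition $\Phi_*\le1$ is necessary and $\Phi_*\le0.99$ is sufficient. For $\mu_1\ge5/4$, the exact condition has a closed form. For $\mu_1=\mu_2$, the threshold lies between $0.606$ and $0.607$, strictly below the value $(\sqrt5-1)/2$ given by the best one-step estimate. Sufficiency follows from a new inequality that passes from each direction to the next. Necessity follows from a smooth strongly convex function of two variables on which the line search breaks down for an open set of initial points.

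**Keywords:** constrained monotone equations; conjugate gradient projection method; RMIL coefficient; sharp parameter range; counterexample

## 1. Introduction

Let $\Gamma\subseteq\mathbb R^n$ be closed and convex. We consider the problem
$$F(a)=0,\qquad a\in\Gamma, \tag{1.1}$$
under the following assumptions.

**(H1)** Problem (1.1) has a solution.

**(H2)** The map $F:\mathbb R^n\to\mathbb R^n$ is continuous, and $(F(a)-F(b))^{\mathrm T}(a-b)\ge0$ for all $a,b$.

Conjugate gradient projection methods for (1.1) combine the hyperplane projection step of Solodov and Svaiter [2] with a direction that needs no derivatives [3]. Several of them converge without Lipschitz continuity [4, 5]. One family comes from the Rivaie–Mustafa–Ismail–Leong (RMIL) coefficient [6], which was safeguarded by Dai [7] and modified for (1.1) by Xia and Wang [8]. Li, Wang, Xia and Ma [1] added a third term and obtained the TTRMIL algorithm. They proved that its directions satisfy
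$$F(a_k)^{\mathrm T}d_k\le-\Big(1-\frac1{2\mu_1}-\frac1{2\mu_2}\Big)\|F(a_k)\|^2,$$
and deduced that $\liminf_k\|F(a_k)\|=0$ for $\mu_1,\mu_2>1$. They recommend a relaxation factor $l\in[1,2)$.

Exact parameter ranges are known for some other methods. Al-Baali [9] analyzed the Fletcher–Reeves method by propagating a bound on a descent ratio, and Dai and Yuan [10] showed that the strong Wolfe constant $1/2$ is the exact limit. Soe, Tam and Vetrivel [11] recently found a sharp range for the golden ratio algorithm. For TTRMIL, we know of no necessary condition and of no improvement on the estimate in [1].

This paper gives both, in terms of an index $\Phi_*$ defined in (2.6). For $l\in[1,2)$, and with the conventions of Section 3, the results are as follows.

- If $\mu_1\ge\mu_2$, then TTRMIL converges on all problems satisfying (H1) and (H2) exactly when $\Phi_*\le1$.
- If $\mu_1<\mu_2$, then $\Phi_*\le1$ is necessary and $\Phi_*\le0.99$ is sufficient. Part of the band between these conditions remains undecided.
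- If $\mu_1\ge5/4$, then for every $\mu_2>0$ the exact condition is
$$\frac1{\sqrt{\mu_1(\mu_1+1)}}+\frac1{\sqrt{\mu_2(\mu_2+1)}}\le2. \tag{1.2}$$
- If $\mu_1=\mu_2=\mu$, then the exact condition is $\mu\ge\mu_*$, where $0.606<\mu_*<0.607$.

The last statement shows that (1.2), which gives $\mu\ge0.618\ldots$, is not always necessary. The worst configuration for a single step need not be reachable, so the whole history of the iteration matters. We control that history by the inequality $F(a_k)^{\mathrm T}d_k\le-y\|d_k\|^2$ with a suitable constant $y$.

The use of an inductive descent ratio follows [9], and our convergence proof uses the small-step idea of Gilbert and Nocedal [12]. The counterexample is built by prescribing gradients and then interpolating them, a technique familiar from Powell [13] and from Taylor, Hendrickx and Glineur [14].

Section 2 studies the search direction, and Section 3 proves convergence. Section 4 constructs the counterexample. Section 5 derives the thresholds, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $x_+=\max\{x,0\}$.

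## 2. Descent properties of the search direction

Let $\mu_1,\mu_2>0$, and write $F_k=F(a_k)$ and $w_{k-1}=F_k-F_{k-1}$. The direction of [1] is
$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}+\theta_kw_{k-1}, \tag{2.1}$$
where
$$\beta_k=\frac{\min\{|F_k^{\mathrm T}w_{k-1}|,\|F_k\|^2\}}{\mu_1(\|F_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2},\qquad
\theta_k=\frac{F_k^{\mathrm T}d_{k-1}}{\mu_2(\|w_{k-1}\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2}. \tag{2.2}$$
We set $\theta_k=0$ if its denominator vanishes. Thus $d_k=-F_k$ whenever $d_{k-1}=0$ or $w_{k-1}=0$. In this section, the $F_k$ may be arbitrary nonzero vectors.

For $i=1,2$ and $x\ge0$, define
$$D_i(x)=\mu_i(x^2+1)+1,\quad \psi_i(x)=\frac{x}{D_i(x)},\quad x_i=\sqrt{1+\frac1{\mu_i}},\quad c_i=\frac1{2\sqrt{\mu_i(\mu_i+1)}}.$$
Then $c_i=\frac12(x_i-1/x_i)$, or equivalently $\ln x_i=\operatorname{arsinh}c_i$. For $x,x'>0$ we have
$$\psi_i(x)=\frac{c_i}{\cosh\ln(x/x_i)},\qquad |\psi_i(x)-\psi_i(x')|\le\frac{c_i}2\Big|\ln\frac x{x'}\Big|. \tag{2.3}$$
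In particular, $\psi_i$ increases to its maximum $c_i$ at $x_i$ and then decreases. Condition (1.2) says that $c_1+c_2\le1$.

For $y\in(0,1]$, put $\chi_y(x)=x/D_1(x+y)$. With $r=x/x_1$ and $\lambda=y/x_1$,
$$\chi_y(x)=\frac{2c_1}{r+2\lambda+(1+\lambda^2)/r}\le\frac{c_1}{\lambda+\sqrt{1+\lambda^2}}, \tag{2.4}$$
and $\chi_y$ increases on $[0,x_1]$. Define
$$U(y)=\max_{x\ge0}\{\chi_y(x)+\psi_2(x)\},\qquad \Phi(y)=\max\{\psi_1(G)+\psi_2(V): G\ge0,\ V\ge G+y\}. \tag{2.5}$$
Both functions are continuous, nonincreasing and at most $c_1+c_2$.

The derivative of $y/D_1(x+y)$ with respect to $y$ has the sign of $x^2+x_1^2-y^2$, which is positive. Hence $y(1+U(y))$ is strictly increasing on $(0,1]$. We may therefore define $y_*\in(0,1)$ and $\Phi_*$ by
$$y_*\big(1+U(y_*)\big)=1,\qquad \Phi_*=\Phi(y_*). \tag{2.6}$$
Taking $G=x_1$, or taking $V=x_2$ and $G=x_2-y$, shows that $\Phi(y)>\max\{c_1,c_2\}$.

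We shall propagate the inequality
$$F_k^{\mathrm T}d_k\le-y\|d_k\|^2. \tag{2.7}$$
It holds for every $y\in(0,1]$ when $d_k=-F_k$. In an inductive step we may thus assume that $d_{k-1}\ne0$ and $w_{k-1}\ne0$. Let $e$, $\hat F$ and $\hat w$ be the unit vectors along $-d_{k-1}$, $F_k$ and $w_{k-1}$, and put
$$G=\frac{\|F_k\|}{\|d_{k-1}\|},\quad V=\frac{\|w_{k-1}\|}{\|d_{k-1}\|},\quad \tau=\hat F^{\mathrm T}e,\quad \sigma=\hat w^{\mathrm T}e,\quad \omega=|\hat F^{\mathrm T}\hat w|.$$

**Lemma 1.** *We have $d_k=-\|F_k\|(\hat F+u)$, where*
$$u=Pe+\tau Q\hat w,\qquad P=\frac{\min\{V\omega,G\}}{D_1(G)}\le\psi_1(G),\qquad Q=\psi_2(V). \tag{2.8}$$
*Inequality (2.7) at index $k-1$ is equivalent to*
$$G\tau-V\sigma\ge y. \tag{2.9}$$
*At index $k$, it is equivalent to $\|u+m\hat F\|\le1-m$, where $m=1-1/(2y)$.*

*Proof.* Substitution in (2.1) and (2.2) gives (2.8). The identity $F_{k-1}=F_k-w_{k-1}$ gives (2.9). For the last assertion, complete the square in $y\|\hat F+u\|^2\le\hat F^{\mathrm T}(\hat F+u)$. □

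If $c_1+c_2\le1$, then $\|u\|\le1$, and (2.7) holds with $y=1/2$. The case $c_1+c_2>1$ requires a comparison between general configurations and collinear ones. The next lemma provides it.

**Lemma 2.** *Let $\tau\in(0,1]$ and $\sigma,\omega\in[0,1]$ satisfy*
$$\tau^2+\sigma^2+\omega^2-2\tau\sigma\omega\le1. \tag{2.10}$$
*Suppose that $0\le P\le\frac32P_0$, that $P\sigma\le P_0\tau\omega$, and that $\max\{P,P_0\}\le c\le q$. Then*
$$P^2+\tau^2q^2+2Pq\tau\sigma\le(q+P_0)^2-\tfrac32P_0(q-c)(1-\sigma).$$

*Proof.* Put $X=1-\omega$ and $Y=(1-\tau^2)(1+\omega)$. Condition (2.10) says that $(\sigma-\tau\omega)^2\le XY$. Since $1-\tau\omega\le X+Y/2$ and $\sqrt{XY}\le X/3+3Y/4$, we obtain
$$1-\sigma\le\tfrac43(X+Y)=\tfrac43\big(2-\tau^2-\tau^2\omega\big).$$
Consider
$$H(x)=(x+P_0)^2-P^2-\tau^2x^2-2Px\tau\sigma.$$
We have $H'(x)\ge2x(1-\tau^2)+2P_0(1-\tau^2\omega)$. Thus $H$ is nondecreasing for $x\ge0$, and $H'(x)\ge\frac32P_0(1-\sigma)$ for $x\ge c$. It remains to prove that $H(P)\ge0$.

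This is clear if $P\le P_0$. Otherwise, let $j=P_0/P\in[2/3,1)$. We must show that
$$\tau^2+2\tau\sigma\le j^2+2j. \tag{2.11}$$
By (2.10), $\omega\le\tau\sigma+\sqrt{(1-\tau^2)(1-\sigma^2)}$. Together with $\sigma\le j\tau\omega$, this gives
$$\sigma(1-j\tau^2)\le j\tau\sqrt{(1-\tau^2)(1-\sigma^2)}.$$
Squaring yields $\sigma\le j\tau s$, where
$$r=\frac{1-\tau^2}{\tau^2},\qquad s=\sqrt{\frac r{r+(1-j)^2}}\in[0,1).$$
Therefore (2.11) follows once we show that $1-j^2\le2j(1-s)+j(j+2)r$. We have
$$r=(1-j)^2\frac{s^2}{1-s^2}\ge(1-j)^2\Big(\frac1{2(1-s)}-\frac34\Big).$$
The arithmetic–geometric mean inequality now gives
$$2j(1-s)+j(j+2)r\ge2j(1-j)\sqrt{j+2}-\tfrac34j(j+2)(1-j)^2.$$
After division by $j(1-j)$, it suffices to verify that
$$1+\frac1j+\frac34(j+2)(1-j)\le2\sqrt{j+2}.$$
The left side decreases with $j$, and the right side increases. At $j=2/3$ the inequality reads $19/6\le\sqrt{32/3}$, which is true. □

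**Lemma 3.** *Suppose that $\mu_1\ge\mu_2$, $c_1+c_2>1$ and $\Phi_*\le1$. Write $y=y_*$ and $A=U(y)$. Then:*

1. *$1.342<x_1\le x_2<x_1+y$ and $y/x_1<0.412$;*
2. *$c_1<0.535$, $c_1+c_2<1.07$ and $x_1x_2<3$;*
3. *$c_2+\frac58c_1<A\le c_2+\max\chi_y<1$, and consequently $y>1/2$.*

*Proof.* We have $c_1\le c_2$ and $x_1\le x_2$. Also $x_2<x_1+y$, because otherwise $\Phi_*=c_1+c_2>1$. The function $c\mapsto c+\sqrt{1+c^2}$ is increasing and convex, so $x_1+x_2>1+\sqrt5$. Hence
$$x_1>\tfrac12(1+\sqrt5-y). \tag{2.12}$$
Since $A\ge c_2>1/2$, we first obtain $y<2/3$, $x_1>1.284$ and $x_2/x_1<1.52$.

Apply (2.4) at $x=x_2$, with $16/29$ in place of $y$. Then $1\le r<1.52$ and $\lambda<0.43$. The denominator is convex in $r$, and its values at the two endpoints are less than $3.2$. Therefore
$$U(16/29)>c_2+\tfrac58c_1\ge\tfrac{13}{16}(c_1+c_2)>\tfrac{13}{16}.$$
By (2.6), $y<16/29$, and hence $A>c_2+\frac58c_1$. Using (2.12) again proves part 1.

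Next, $y/x_1<0.412$ gives
$$1\ge\psi_1(x_2-y)+c_2\ge\psi_1(x_1-y)+c_2>0.87c_1+c_2.$$
Together with $c_1\le c_2$ and $\ln(x_1x_2)\le c_1+c_2$, this proves part 2.

Finally, $y\ge1/(1+c_1+c_2)>0.48$ and $x_1<\sqrt3$, so $y/x_1>1/4$. By (2.4), $\max\chi_y<0.8c_1$. This proves part 3. □

**Lemma 4.** *Under the assumptions of Lemma 3, inequality (2.7) holds for all $k$ with $y=y_*$.*

*Proof.* We use induction, and so assume (2.9). Write $\chi=\chi_y$. The number $m$ of Lemma 1 equals $(1-A)/2>0$. We must show that $\|u+m\hat F\|\le1-m$, for which $\|u\|\le A$ is sufficient.

*Case 1: $\tau\ge0$ and $\sigma\le0$.* Here $\|u\|^2\le c_1^2+c_2^2\le(c_2+\frac58c_1)^2<A^2$.

*Case 2: $\tau\ge0$ and $\sigma>0$.* By (2.9), $\tau>0$, and the number $v=V\sigma/\tau$ satisfies $G\ge v+y$. If $v\ge V$, then $\|u\|\le\chi(V)+\psi_2(V)\le A$. Assume that $v<V$, and define
$$\bar v=\max\{v,x_1\},\qquad \bar V=\max\{\bar v,\min\{V,x_2\}\},$$
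$$P_0=\chi(\bar v),\qquad c=\psi_1(\bar v),\qquad q=\psi_2(\bar V).$$

We check the hypotheses of Lemma 2. The Gram determinant of $e,\hat F,\hat w$ is nonnegative, which implies (2.10). Clearly $P_0\le c$. Since $\psi_2$ is unimodal and $x_1\le x_2$, we have $q\ge Q$ and $q\ge\psi_2(\bar v)\ge c$. Moreover,
$$P\sigma\le\frac{v\tau\omega}{D_1(G)}\le\chi(v)\tau\omega\le P_0\tau\omega.$$
If $v\ge x_1$, then $P\le\psi_1(v+y)=(1+y/v)P_0$, which is at most both $c$ and $\frac32P_0$. If $v<x_1$, then
$$P\le c_1=c=\tfrac12\big((1+y/x_1)^2+1\big)P_0\le\tfrac32P_0,$$
because $y/x_1<\sqrt2-1$.

Lemma 3 gives $q+P_0<1$. Taking square roots in Lemma 2, we obtain
$$\|u\|\le q+P_0-\tfrac34P_0(q-c)(1-\sigma). \tag{2.13}$$
If $\bar V=\bar v$, then $q+P_0\le A$, and we are done.

Otherwise $x_1\le\bar v<\bar V\le\min\{V,x_2\}$, and $\Delta=\bar V-x_1$ lies in $(0,y)$. Since $\mu_2\le1/(\bar V^2-1)$, we have $q\ge\frac12(\bar V-1/\bar V)$. Therefore
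$$q-c\ge q-c_1\ge\frac\Delta2\Big(1+\frac1{x_1\bar V}\Big)\ge\frac23\Delta.$$
Also $\sigma=\tau v/V\le\bar v/\bar V$. Thus (2.13) gives
$$\|u\|\le q+P_0\Big[1-\frac\Delta2\Big(1-\frac{\bar v}{\bar V}\Big)\Big]. \tag{2.14}$$
On the other hand, direct calculation shows that
$$1-\frac{\chi(\bar V)}{\chi(\bar v)}=\Big(1-\frac{\bar v}{\bar V}\Big)\frac{\bar V^2-(x_1^2+y^2)\bar V/\bar v}{(\bar V+y)^2+x_1^2}.$$
Put $S=\bar V+x_1$. The numerator of the last fraction is at most $\Delta S-y^2\le\Delta(S-y)$. Its denominator is at least
$$\tfrac12(S+y)^2\ge4y(S-y)\ge2(S-y).$$
The fraction is therefore at most $\Delta/2$, and (2.14) yields $\|u\|\le\psi_2(\bar V)+\chi(\bar V)\le A$.

*Case 3: $\tau<0$.* Put $s=-\tau$. Then
$$\|u+m\hat F\|\le\sqrt{P^2-2Pms+m^2}+sQ. \tag{2.15}$$
Lemma 3 and the inequality $c_1>1-c_2$ give $m<\frac3{16}(1-c_2)$. In particular, $m<\frac3{16}c_1$ and $m<\frac3{32}$. If $s\le0.64$, then
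$$\|u+m\hat F\|+m\le1.21c_1+0.64c_2\le0.925(c_1+c_2)<1.$$

Now let $s>0.64$. By (2.9), $V\ge sG+y$, so $\psi_1(sG)+Q\le1$. Using (2.3) and $\ln(1/s)\le(1-s)/\sqrt s$, we obtain
$$P+Q\le1+\tfrac12c_1\ln(1/s)\le1+0.335(1-s).$$
Define $\bar P=\max\{P,1-c_2\}\le c_1$ and $\bar Q=\max\{Q,1-c_1\}\le c_2$. The same bound holds for $\bar P+\bar Q$, because this sum is at most $1$ if either number has been increased. Since $\bar P>2m$, replacing $P,Q$ by $\bar P,\bar Q$ does not decrease the right side of (2.15). Hence
$$\|u+m\hat F\|\le\bar P+\bar Q-m+(1-s)\Big(\frac{\bar Pm}{\bar P-m}-\bar Q\Big).$$
Here $\bar Pm/(\bar P-m)\le\frac{16}{13}\cdot\frac3{32}<0.116$ and $\bar Q>0.465$. Since $0.335+0.116<0.465$, the right side is at most $1-m$. □

For the opposite ordering of the parameters, we use the constant $1/2$ in place of $y_*$.

**Lemma 5.** *Suppose that $\mu_1<\mu_2$, $c_1+c_2>1$ and $\Phi(1/2)\le1$. Then (2.7) holds for all $k$ with $y=1/2$.*

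*Proof.* We have $c_2<c_1$ and $1/2<c_1<1$, so $1.618<x_1<1+\sqrt2$. With $z=2c_1-1\in(0,1)$,
$$0<\ln\frac{x_1+1/2}{x_2}<0.27+c_1-c_2<0.27+z.$$
By convexity, $\cosh(0.27+z)\le1.04(1+z)$ on $[0,1]$. The inequality $c_1+\psi_2(x_1+1/2)\le1$ therefore implies
$$c_2\le2.08\,c_1(1-c_1). \tag{2.16}$$
We also have $c_2<0.51$. Indeed, if $c_2>1/2$, then $x_2>1.618$, and
$$1\ge\psi_1(x_2)+\psi_2(x_2+1/2)\ge c_2(1+1/\cosh0.27)>1.964c_2.$$

Assume (2.9) with $y=1/2$. We must prove that $\|u\|\le1$. If $\tau=-s<0$, then $V/s\ge G+1/2$, and
$$\|u\|\le\psi_1(G)+s\psi_2(V)\le\psi_1(G)+\psi_2(V/s)\le1.$$

It remains to treat the case $\tau\ge0$ and $P+Q>1$. Here $V<G+1/2$, and (2.16) gives
$$\psi_1(G)\ge P>1-c_2\ge1-2.08c_1(1-c_1)>0.8c_1.$$
By (2.3), $x_1/2<G<2x_1$. Thus $r=1/(2G)$ lies in $(0.1,1)$, and $\ln(1+r)\le0.96r$.

Let $\nu=(G/V-1)_+$. Then $\psi_1(G)\ge(1+\nu)P$ by (2.8), and $\sigma_+\le(1-r)(1+\nu)$ by (2.9). Using (2.3) once more,
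$$Q\le\psi_2(G+1/2)+\frac{c_2}2\ln\frac{G+1/2}V\le1-(1+\nu)P+\frac{c_2}2(0.96r+\nu).$$
Since $Q>1-P$ and $1-c_1<P\le c_1$, we also have
$$\frac{PQ}{P+Q}\ge P(1-P)\ge c_1(1-c_1)\ge0.48c_2.$$
Finally, $\|u\|^2\le(P+Q)^2-2PQ(1-\sigma_+)$. Consequently,
$$\begin{aligned}\|u\|&\le P+Q-0.48c_2\big(r-(1-r)\nu\big)\\&\le1+\nu\big(0.5c_2+0.48(1-r)c_2-P\big)\le1+\nu(1.932c_2-1)\le1.\end{aligned}$$
□

## 3. Algorithmic framework and convergence analysis

We recall the algorithm of [1] with stopping tolerance zero. Let $T_\Gamma$ denote the projection onto $\Gamma$.

**Algorithm 1 (TTRMIL).** Choose $a_0\in\Gamma$, $l\in(0,2)$, $\kappa,\xi>0$ and $\rho\in(0,1)$. For $k=0,1,\ldots$, perform the following steps.

1. Stop if $F_k=0$. Otherwise compute $d_k$ from (2.1) and (2.2).
2. Find the largest $t_k\in\{\xi,\xi\rho,\xi\rho^2,\ldots\}$ for which $b_k=a_k+t_kd_k$ satisfies
$$-F(b_k)^{\mathrm T}d_k\ge\kappa t_k\|F(b_k)\|\|d_k\|^2. \tag{3.1}$$
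3. Stop if $b_k\in\Gamma$ and $F(b_k)=0$. Otherwise set
$$a_{k+1}=T_\Gamma[a_k-l\varpi_kF(b_k)],\qquad \varpi_k=\frac{F(b_k)^{\mathrm T}(a_k-b_k)}{\|F(b_k)\|^2}. \tag{3.2}$$

Formula (3.2) is undefined if $b_k$ is a zero of $F$ outside $\Gamma$. We adopt the convention that the line search rejects such a point. This convention plays no role in the counterexample.

**Lemma 6.** *Assume (H1), (H2) and $c_2<1$. Suppose that every generated direction satisfies $d_k=0$ or $F_k^{\mathrm T}d_k<0$. Then every line search terminates, and the algorithm either stops at a solution or generates a sequence converging to a solution.*

*Proof.* If $d_k=0$, the first trial is accepted. If $F_k^{\mathrm T}d_k<0$, all sufficiently small steps are accepted, by continuity.

Suppose that the sequence is infinite, and let $a_*$ be a solution. Put $s_k=\varpi_k\|F(b_k)\|$, so that $s_k\ge\kappa t_k^2\|d_k\|^2$ by (3.1). Monotonicity gives $F(b_k)^{\mathrm T}(a_k-a_*)\ge F(b_k)^{\mathrm T}(a_k-b_k)$. As in [1, (3.6)], nonexpansiveness of $T_\Gamma$ then yields
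$$\|a_{k+1}-a_*\|^2\le\|a_k-a_*\|^2-l(2-l)s_k^2. \tag{3.3}$$
Thus $\{a_k\}$ is bounded, $t_k\|d_k\|\to0$, and $\|a_{k+1}-a_k\|\le ls_k\to0$. Uniform continuity of $F$ on bounded sets gives $w_k\to0$.

By (2.2), $\|\beta_kd_{k-1}\|\le c_1\|w_{k-1}\|$ and $\|\theta_kw_{k-1}\|\le c_2\|F_k\|$. Hence $\{d_k\}$ is bounded, and every cluster point $(\bar a,\bar d)$ of $\{(a_k,d_k)\}$ satisfies
$$F(\bar a)^{\mathrm T}\bar d\le-(1-c_2)\|F(\bar a)\|^2.$$
Suppose that $F(\bar a)\ne0$. Then $\bar d\ne0$, so $t_k\to0$ along the corresponding subsequence. Passing to the limit at the rejected steps $t_k/\rho$ gives $F(\bar a)^{\mathrm T}\bar d\ge0$, a contradiction. Therefore $\bar a$ is a solution. Applying (3.3) with $a_*=\bar a$ proves that the whole sequence converges. □

**Theorem 1.** *Assume (H1) and (H2), and let $l\in(0,2)$. Suppose that either*

- *$\mu_1\ge\mu_2$ and $\Phi_*\le1$, or*
- *$\mu_1<\mu_2$ and $\Phi(1/2)\le1$.*

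*Then $F_k^{\mathrm T}d_k\le-\frac12\|d_k\|^2$ for every $k$, and every line search terminates. Algorithm 1 either stops at a solution of (1.1) or generates a sequence converging to one.*

*Proof.* If $c_1+c_2\le1$, the inequality follows from Lemma 1. Otherwise it follows from Lemmas 3–5. Both hypotheses imply $c_2<1$, so Lemma 6 applies. □

## 4. Counterexamples

We first find scalar residuals for which (2.1) produces an ascent direction. These need not arise from a monotone function of one variable. We then show that, after a small perturbation, they do arise from a strongly convex function of two variables.

Let $\gamma_k$ be nonzero scalar residuals, and let $\pi_k=-d_k$ be the corresponding values from (2.1). Suppose that $\gamma_{k-1},\pi_{k-1}>0$, and put $y=\gamma_{k-1}/\pi_{k-1}$. Formula (2.8) gives three types of transition.

| Transition | $\gamma_k/\pi_{k-1}$ | $\pi_k/\gamma_k$ |
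|---|---|---|
| Increase | $y+v$, with $v>0$ | $1+\chi_y(v)+\psi_2(v)$ |
| Decrease | $y-v$, with $0<v<y$ | $1+\min\{v,y-v\}/D_1(y-v)-\psi_2(v)$ |
| Sign change | $-G$, with $G>0$ | $1-\psi_1(G)-\psi_2(G+y)$ |

**Lemma 7.** *Suppose that $\Phi_*>1$. Then there exist $K\ge1$ and residuals $\gamma_0,\ldots,\gamma_{K-1}>0>\gamma_K$ such that $\pi_0,\ldots,\pi_K>0$ and one of the following holds:*

*(A) $\pi_0<\pi_1<\cdots<\pi_{K-1}$;*

*(B) $K=2$ and $\gamma_1<\gamma_0$.*

*Proof.* By continuity, there exist $G>0$ and $y>y_*$ such that
$$\psi_1(G)+\psi_2(G+y)>1. \tag{4.1}$$
Start with $\gamma_0=\pi_0=1$. It suffices to reach the ratio $\gamma_{K-1}/\pi_{K-1}=y$ and then make a sign change.

Suppose first that (4.1) holds with some $y\in(y_*,1]$. If $y=1$, take $K=1$. Otherwise, consider
$$y_0=1,\qquad y_{j+1}=\frac1{1+U(y_j)}.$$
This sequence decreases to $y_*$, so $y_J\le y<y_{J-1}$ for some $J\ge1$. Make $J-1$ increases, each with a value of $v$ that attains the maximum defining $U$. Since $\chi_{y_{J-1}}(v)+\psi_2(v)\to0$ as $v\to\infty$, one more increase reaches $y$, with $v$ at least as large as a maximizer.

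Both summands in the definition of $U$ have positive derivative on $[0,1]$, so every maximizer exceeds $1$. Hence $\pi_k>\gamma_k>\pi_{k-1}$ during these increases, and (A) holds.

Suppose next that (4.1) holds for no $y\in(y_*,1]$. Then $c_2<1$, since otherwise $y=1$ and $G=x_2-1$ would work. Also $x_2-x_1>1$. Otherwise we could move $(G,G+y)$ along the segment towards $(x_1,x_2)$ until its coordinates differ by $1$, and neither term in (4.1) would decrease.

Take $G=x_1$ and $y=x_2-x_1\in(1,\sqrt2)$. These satisfy (4.1), because $c_1+c_2\ge\Phi_*>1$. Consider a decrease from the initial state. The ratio $\pi_1/\gamma_1$ tends to $1$ as $v\to0$, and to $2\mu_2/(2\mu_2+1)$ as $v\to1$. The latter number is less than $2/5$, since $x_2>2$. Some $v$ therefore gives $\pi_1/\gamma_1=1/y$, and (B) holds. □

Finite data $(z_i,g_i)$, with distinct points $z_i$, are called *strictly cyclically monotone* if
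$$\sum_j g_{i_j}^{\mathrm T}(z_{i_{j+1}}-z_{i_j})<0$$
for every cycle of at least two distinct indices. This property is preserved by small perturbations.

**Lemma 8.** *For strictly cyclically monotone data, there is a strongly convex $C^\infty$ function $f$ with Lipschitz gradient such that $\nabla f(z_i)=g_i$ for all $i$.*

*Proof.* For small $\nu>0$, the data $(z_i,g_i-\nu z_i)$ are cyclically monotone. By Rockafellar's theorem [15, Theorem 24.8], every cyclically monotone set is contained in the subdifferential graph of a closed proper convex function. Adding $\frac\nu2\|\cdot\|^2$ to that function gives numbers $f_i$ such that
$$f_j\ge f_i+g_i^{\mathrm T}(z_j-z_i)+\tfrac\nu2\|z_j-z_i\|^2.$$
Write
$$\max_i\big\{f_i+g_i^{\mathrm T}(a-z_i)+\tfrac\nu4\|a-z_i\|^2\big\}=\tfrac\nu4\|a\|^2+L(a).$$
The function $L$ is convex and piecewise affine. It is affine near each $z_i$, because only the $i$th term attains the maximum there. Convolve $L$ with a nonnegative smooth kernel of integral one and sufficiently small support. Adding $\frac\nu4\|a\|^2$ gives $f$. □

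**Theorem 2.** *Let $\mu_1,\mu_2>0$ satisfy $\Phi_*>1$. Let $l\in[1,2)$, $\kappa,\xi>0$ and $\rho\in(0,1)$. Let $\Gamma\subseteq\mathbb R^n$, $n\ge2$, be any closed convex set with nonempty interior. Then there is a strongly convex $C^\infty$ function $f$, with Lipschitz gradient and with minimizer in the interior of $\Gamma$, that has the following property.*

*For $F=\nabla f$ and every $a_0$ in a nonempty open subset of $\Gamma$, Algorithm 1 reaches an index $K$ with $F_K^{\mathrm T}d_K>0$. At that index, no positive step satisfies (3.1).*

*Proof.* We first take $\Gamma=\mathbb R^2$. Superscripts denote coordinates, and we call the second coordinate the height.

*Step 1: the trajectory.* Take the residuals of Lemma 7 and a small $\varepsilon>0$. Starting from $a_0=0$, prescribe
$$F_k=\big(\gamma_k,\ \varepsilon(1+a_k^{(2)})\big).$$
Compute $p_k=-d_k$ from (2.1), and set $b_k=a_k-\xi p_k$. We use two kinds of step:
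$$\text{vertical: }\ a_{k+1}=a_k-l\xi\big(0,p_k^{(2)}\big),\qquad \text{horizontal: }\ a_{k+1}=a_k-l\xi\big(p_k^{(1)},0\big).$$
These are the updates (3.2) when $F(b_k)$ is a positive multiple of $(0,1)$ or $(1,0)$, respectively. In case (A), the steps $0,\ldots,K-2$ are vertical and step $K-1$ is horizontal. In case (B), both steps are horizontal.

As $\varepsilon\to0$, induction gives $a_k^{(2)}=O(\varepsilon)$ and $p_k\to(\pi_k,0)$, together with
$$p_0^{(2)}=\varepsilon,\qquad p_k^{(2)}=\varepsilon+\beta_kp_{k-1}^{(2)}+O(\varepsilon^2).$$
Since $\beta_k\ge0$, we can fix $\varepsilon$ so small that:

- both coordinates of every $p_k$ are positive;
- all heights exceed $-1$;
- $F_K^{\mathrm T}p_K<0$;
- in case (A), $p_0^{(1)}<\cdots<p_{K-1}^{(1)}$.

*Step 2: the values at the trial points.* A cyclic sum splits into one sum for each coordinate. Call a coordinate *ordered* if a larger position always has a component of $F$ at least as large. Call it *strictly ordered* if that component is always larger. An ordered coordinate contributes at most zero to a cyclic sum. A strictly ordered coordinate contributes a negative amount unless all positions in the cycle agree. Indeed, the data are subgradients of a convex function of one variable in the first case, and of a strictly convex one in the second.

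In case (A), prescribe
$$F(b_k)=\big(0,\ \varepsilon(1+b_k^{(2)})\big)\quad(k\le K-2),$$
and provisionally set $F(b_{K-1})=0$.

The points $a_0,\ldots,a_{K-1}$ lie on the vertical axis, and $F^{(1)}>0$ there. The points $b_k$ lie strictly to their left, with $F^{(1)}=0$. Since $l\ge1$, the point $a_K$ lies weakly to the left of all these points, and it has $F^{(1)}<0$. The first coordinate is therefore ordered. The point $b_{K-1}$ is strictly lowest, so the second coordinate is strictly ordered.

Points of equal height belong to a set $\{a_{k+1},b_k\}$ with $k\le K-2$, or to $\{a_{K-1},b_{K-2},a_K\}$. We omit $b_{K-2}$ when $K=1$. Within each of these sets, the first coordinates are distinct and strictly ordered. Thus the data are strictly cyclically monotone. They remain so when we replace $F(b_{K-1})$ by $(\eta,0)$ for a sufficiently small $\eta>0$.

In case (B), prescribe $F(b_k)=(\eta_k,0)$, where $\gamma_0>\eta_0>\gamma_1>\eta_1>0$. Since
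$$a_0^{(1)}>b_0^{(1)}\ge a_1^{(1)}>b_1^{(1)}\ge a_2^{(1)},$$
the first coordinate is strictly ordered. The points $a_k$ have height zero and $F^{(2)}=\varepsilon$, while the points $b_k$ have negative height and $F^{(2)}=0$. The second coordinate is therefore ordered, and it is strictly ordered on each pair $\{b_k,a_{k+1}\}$. Again the data are strictly cyclically monotone.

*Step 3: acceptance of the steps.* Lemma 8 gives a function $f$ realizing the data. By construction, $F(b_k)^{\mathrm T}p_k>0$ for $k<K$.

Replace $f(a)$ by $s^2f(a/s)$, where $s>0$. All prescribed points, residuals and directions are multiplied by $s$. The left side of (3.1) is multiplied by $s^2$, and the right side by $s^3$. For small $s$, the first trial step $\xi$ is therefore accepted with strict inequality at every $k<K$. The algorithm follows the prescribed trajectory. At index $K$, monotonicity gives
$$F(a_K+td_K)^{\mathrm T}d_K\ge F_K^{\mathrm T}d_K>0\qquad\text{for all }t>0,$$
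so (3.1) cannot hold.

*Step 4: general sets and nearby initial points.* For $n>2$, add $\frac12\sum_{j>2}(a^{(j)})^2$ to $f$. Translate the origin to an interior point of $\Gamma$, and take $s$ so small that the trajectory and the minimizer lie in the interior. The projections are then inactive. All the inequalities that determine the first $K$ iterations are strict, so the conclusion persists for nearby initial points. □

## 5. Parameter thresholds

Fix $l,\kappa,\xi,\rho$. Call $(\mu_1,\mu_2)$ *admissible* if the following holds for every problem satisfying (H1) and (H2), in every dimension and from every $a_0\in\Gamma$: all line searches terminate, and Algorithm 1 either stops at a solution or satisfies $\liminf_k\|F_k\|=0$.

**Theorem 3.** *Let $l\in[1,2)$, $\kappa,\xi>0$ and $\rho\in(0,1)$.*

1. *If $\mu_1\ge\mu_2$, the pair is admissible if and only if $\Phi_*\le1$.*
2. *If $\mu_1<\mu_2$, the pair is admissible when $\Phi(1/2)\le1$, and in particular when $\Phi_*\le0.99$. It is not admissible when $\Phi_*>1$.*
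3. *If $\mu_1\ge5/4$, the pair is admissible if and only if (1.2) holds.*
4. *There is a constant $\mu_*\in(0.606,0.607)$, independent of $l,\kappa,\xi,\rho$, such that $(\mu,\mu)$ is admissible if and only if $\mu\ge\mu_*$.*

*Proof.* Part 1 follows from Theorems 1 and 2.

For part 2, it remains to show that $\Phi_*\le0.99$ implies $\Phi(1/2)\le1$. We may assume that $c_1+c_2>1$. Then $1/2<c_1<1$, so $1.618<x_1<1+\sqrt2$ and $\mu_2>\mu_1>0.2$. By (2.3) and (2.4),
$$U(0.59)\ge\chi_{0.59}(x_1)+\psi_2(x_1)\ge0.698c_1+c_2/\sqrt2>0.698.$$
Hence $y_*<0.59$. Since $\psi_2'\ge-1/(8(\mu_2+1))>-1/9$, increasing $V$ by $0.09$ in (2.5) gives
$$\Phi(1/2)\le\Phi(0.59)+0.01\le\Phi_*+0.01\le1.$$

For part 3, condition (1.2) implies the hypothesis of Theorem 1. If (1.2) fails, then $c_2>c_1$, because $c_1<1/2$. Since $x_1\le\sqrt{1.8}<1.342$, Lemma 3 forces $\Phi_*>1$. Theorem 2 then applies.

For part 4, increasing $\mu$ decreases $U$ and $\Phi$ and increases $y_*$. Thus $\Phi_*$ is strictly decreasing in $\mu$. It is also continuous, so it suffices to check two values.

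If $\mu=0.606$, taking $x=1.65$ gives $U(0.535)>0.873$. Hence $y_*<0.535$, and
$$\Phi_*\ge\psi_1(1.425)+\psi_2(1.96)>1.0005.$$

If $\mu=0.607$, inequality (2.4) gives $U(0.533)<0.874$, so $y_*>0.533$. By unimodality, $\Phi(0.533)$ is the maximum of $\psi_1(G)+\psi_1(G+0.533)$ over $G\in[x_1-0.533,x_1]$. This function is concave there, since $\psi_1$ is concave on $[0,\sqrt3x_1]$. At $G=1.425$, its value is less than $0.9996$ and its derivative has absolute value less than $0.0002$. The tangent line bound gives $\Phi_*\le\Phi(0.533)<1$. □

For example, the experiments in [1] use $l=1.4$ and $\mu_1=2$. With these values, the exact condition is $\mu_2\ge0.3029\ldots$.

**Remark 1.** Let $\mu_1=\mu_2=\mu$. If one assumes only that $d_{k-1}$ is a descent direction, then $y$ can be arbitrarily small in the sign-change transition. Taking $G=x_1$ produces an ascent direction whenever $2c_1>1$, that is, whenever $\mu<(\sqrt5-1)/2$. No one-step argument based on that assumption alone can therefore reach $\mu_*$.

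**Remark 2.** Theorem 2 does not extend to any $l<1$. Take $\Gamma=\mathbb R^n$, and put $p=-d_{k-1}$ and $h=F(b_{k-1})$. Let $R$ be the reflection in the hyperplane orthogonal to $h$. Then
$$a_k-b_{k-1}=t_{k-1}\Big[\Big(1-\frac l2\Big)p+\frac l2Rp\Big].$$
Monotonicity gives
$$F_k^{\mathrm T}(a_k-b_{k-1})\ge h^{\mathrm T}(a_k-b_{k-1})=t_{k-1}(1-l)h^{\mathrm T}p\ge0.$$
Hence $\tau\ge-l/(2-l)$, and (2.8) yields
$$-F_k^{\mathrm T}d_k\ge\Big(1-\max\Big\{c_2,\ \frac{l(c_1+c_2)}{2-l}\Big\}\Big)\|F_k\|^2.$$
By Lemma 6, the unconstrained algorithm converges when this maximum is less than $1$. For each $l<1$, this includes pairs with $\mu_1=2$ that violate (1.2).

## 6. Conclusions

For relaxation factors in $[1,2)$, we have determined exactly which pairs $\mu_1\ge\mu_2>0$ guarantee convergence of the TTRMIL algorithm on solvable continuous monotone equations. The boundary belongs to the admissible region. Beyond it, the line search can break down even for an unconstrained smooth strongly convex problem in the plane. Assuming Lipschitz continuity, strong monotonicity or a symmetric Jacobian therefore does not enlarge the region.

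Two cases remain open. For $\mu_1<\mu_2$, our results do not decide the pairs with $\Phi_*\le1<\Phi(1/2)$, all of which satisfy $\Phi_*>0.99$. For $l<1$, we have given only sufficient conditions.

## References

1. D. Li, S. Wang, Y. Xia, X. Ma, Convergence analysis of a three-term extended RMIL CGP-based algorithm for constrained nonlinear equations and image denoising applications, *Electron. Res. Arch.*, **33** (2025), 3584–3612.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1998, 355–369.
3. Q. Li, D. H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, *IMA J. Numer. Anal.*, **31** (2011), 1625–1635.
4. P. Liu, H. Shao, Y. Wang, X. Wu, A three-term CGPM-based algorithm without Lipschitz continuity for constrained nonlinear monotone equations with applications, *Appl. Numer. Math.*, **175** (2022), 98–107.
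5. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, preprint, arXiv:2605.15570, 2026.
6. M. Rivaie, M. Mamat, L. W. June, I. Mohd, A new class of nonlinear conjugate gradient coefficients with global convergence properties, *Appl. Math. Comput.*, **218** (2012), 11323–11332.
7. Z. Dai, Comments on a new class of nonlinear conjugate gradient coefficients with global convergence properties, *Appl. Math. Comput.*, **276** (2016), 297–300.
8. Y. Xia, S. Wang, Global convergence in a modified RMIL-type conjugate gradient algorithm for nonlinear systems of equations and signal recovery, *Electron. Res. Arch.*, **32** (2024), 6153–6174.
9. M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121–124.
10. Y. H. Dai, Y. Yuan, Convergence properties of the Fletcher–Reeves method, *IMA J. Numer. Anal.*, **16** (1996), 155–164.
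11. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, preprint, arXiv:2610.34975, 2026.
12. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
13. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, 1984, 122–141.
14. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
15. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
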